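# Exponential Fragility and Order-Optimal Periodic Control of Limited Field of View Formations Without Compass or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly a planar leader-follower team with limited field of view (FOV) sensors must amplify bounded sensor and actuator attacks. The robots are single integrators with fixed headings. They have no common compass, exchange no messages, and use only their own links in a fixed directed graph that they do not know. First, we consider any continuous, finite-dimensional, time-invariant law under which a robot facing motionless neighbors is uniformly ultimately bounded. However it tunes its gains, its attack-to-error gain is at least $\frac14e^{n/200}$ on some formation of $n$ followers that each watch at most two robots. The same holds for any law under which such a robot always settles at a point determined continuously by its neighbors' positions. Second, we construct a Lipschitz, time-periodic gain tuning law whose gain is $O(N)$ on every graph in which each follower is within $N$ links of the leader. It needs $N$ and oscillators of nearly equal frequency, but no common phase and no bound on the attack. Started near the formation, it keeps every link in view under attacks of order $1/N$. No law in this model can improve either order in the worst case.

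## I. Introduction

A robot with a limited field of view (FOV) often sees a teammate that does not see it. The interactions of such a team form a directed graph, and topology control must keep every link of this graph in view. Santilli et al. [2] approached this task with potential fields, assuming that the symmetric part of the directed edge Laplacian is positive semidefinite. Mukherjee et al. [1] addressed two weaknesses of that design: its sensitivity to the interaction gains and its exposure to sensor and actuator attacks. They combined an adaptive gain law, meant to work independently of the network size, with an $H_\infty$ fault observer. Their analysis keeps the condition on the graph and assumes bidirectional communication. It does not say how the error grows with the team.

We take up the question behind [1]: *how much resilience can local gain tuning provide on an arbitrary directed sensing graph?* We treat bounded attacks on planar single integrators that hold their headings and rely on their FOV sensors alone.

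Limits of distributed feedback are known for linear laws on lattices [3], [4] and vehicle strings [5]. Farnam and Sarlette [6] cover nonlinear laws on strings and obtain polynomial lower bounds. Recent work compensates constant sensor biases [7] and achieves formations without a common orientation on undirected graphs [8]. On directed graphs, ordinary averaging can be exponentially slow [9]. The closest remedies are the amortized midpoint algorithm [9] and biased min-consensus, or adaptive Bellman–Ford, protocols [10], [11]. These take minima or maxima of scalars, which must be either transmitted or measured along a common axis. Our robots can do neither.

We make three contributions.

i) We show that asymmetry, nonlinearity, gain adaptation, observers and robot labels do not remove the exponential. Every continuous, finite-dimensional, time-invariant law that is ultimately bounded in the sense of Assumption 1 has exponential attack gain on some formation (Theorem 1). So does every law whose robots settle at a continuous steady state (Corollary 1).

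ii) We give a time-periodic adaptive law that is input-to-state stable on every leader-rooted graph of depth at most a known $N$. Its gain is $O(N)$, whatever the number of robots (Theorem 2).

iii) We deduce that the largest attack under which all links can be kept, on all formations of depth at most $N$ and from near the nominal state, is of order $1/N$ (Theorem 3).

To our knowledge, neither an exponential bound for such a class of laws nor a linear gain without compass and communication was known. The contrast resembles that between Brockett's obstruction [12] and Coron's periodic stabilizers [13], although the mechanism is different. Our design borrows three ideas: gathering the range of values [9], the Bellman–Ford recursion [10], [11], and signaling by motion [14].

Section II sets up the model and Section III proves the exponential bound. Section IV presents the periodic law, Section V applies it to link maintenance, and Section VI concludes.

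## II. Preliminaries

We identify the plane with $\mathbb C$, put $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and write $\mathsf e(\phi)$ for the unit vector at angle $\phi$. The team has a leader $0$ and followers $1,\dots,n$. Robot $i$ has position $p_i$ and a constant heading $R_i$, with $|R_i|=1$, which it does not know. Its FOV is a triangle $\mathcal T$ in the body frame with a vertex at the robot. Fix $q$ and $r>0$ such that $\mathcal T$ contains the closed disc of radius $2r$ about $q$. Then $|q|\ge2r$.

**Definition 1.** A *formation* consists of the headings, distinct nominal positions $p_i^*$ with $p_0^*=0$, and a set $\mathcal E$ of directed links, subject to two conditions.

- The leader has no outgoing link, and every follower has a directed path to it.
- For each $(i,j)\in\mathcal E$, the closed disc of radius $r$ about the *offset* $q_{ij}=\bar R_i(p_j^*-p_i^*)$ lies in $\mathcal T$.

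We say that $i$ *watches* its neighbors $\mathcal N_i^+=\{j:(i,j)\in\mathcal E\}$. The *depth* is the largest graph distance from a follower to the leader.

Follower $i$ obeys $\dot p_i=R_iu_i+\delta_i^u$ and measures $\bar R_i(p_j-p_i)+\delta^p_{ij}$ for $j\in\mathcal N_i^+$. Here $\delta^u_i$ and $\delta^p_{ij}$ are the actuator and sensor attacks. Other robots are ignored, even if visible. With the displacements $x_i=p_i-p_0-p_i^*$ and $w_i=\delta_i^u-\dot p_0$, subtracting the offsets gives

$$
\dot x_i=R_iu_i+w_i,\qquad y_{ij}=\bar R_i(x_j-x_i)+\delta^p_{ij},\qquad x_0=0. \tag{1}
$$

The signals $w_i$ and $\delta^p_{ij}$ are measurable and bounded, and $\epsilon(t)$ is the largest of their moduli. The leader's unknown velocity thus counts as part of the attack.

The *link error* of $(i,j)$ is $|x_j-x_i|$, and $\|x\|_{\mathcal E}$ is the largest link error. All links are in view when $\|x\|_{\mathcal E}\le r$. Until Section V we analyze (1) as if the measurements were always available.

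**Definition 2.** A *law* gives each follower a deterministic causal controller from $(y_{ij})_{j\in\mathcal N_i^+}$ to $u_i$. The controller may depend on $n$, on the labels of the robot and its neighbors, and on its offsets. It may not depend on the headings or on the rest of the graph. The *gain* of a law on a formation is the infimum of all $\gamma$ such that

$$
\limsup_{t\to\infty}\|x(t)\|_{\mathcal E}\le\gamma\limsup_{t\to\infty}\epsilon(t)
$$

for every attack and every initial state.

We say that a follower has *frozen neighbors* $\alpha=(\alpha_j)$ if $w_i=0$ and each $\alpha_j=\bar R_ix_j+\delta^p_{ij}$ is constant. With $z=\bar R_ix_i$, it then satisfies $\dot z=u_i$ and $y_{ij}=\alpha_j-z$.

## III. Fragility of Time-Invariant Coordination

This section concerns the following class of laws. The internal state $\xi$ may hold adaptive gains, observers and filters.

**Assumption 1.** Each follower runs $(u_i,\dot\xi)=F((y_{ij})_j,\xi)$, where $\xi$ ranges over a finite-dimensional real vector space and $F$ is continuous. The map $F$ may depend on all the data allowed in Definition 2. With frozen neighbors, the system

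$$
(\dot z,\dot\xi)=\Phi_\alpha(z,\xi):=F\big((\alpha_j-z)_j,\xi\big)
$$

has unique forward-complete solutions and is uniformly ultimately bounded. That is, for every bounded set of $\alpha$ there is a radius $B$ such that, for each $\alpha$ in the set, the solutions from any bounded set all lie in the ball of radius $B$ from some common time on.

We use this assumption through a classical fact (cf. [15]).

**Lemma 1.** *All zeros of $\Phi_\alpha$ lie in the ball of radius $B$, and the Brouwer degree of $\Phi_\alpha$ on any larger concentric ball is $\pm1$.*

*Proof.* No equilibrium or periodic orbit meets the outside of the ball of radius $B$. Let $\varphi_t$ be the flow. On a larger sphere, $(\varphi_t(v)-v)/t$ therefore never vanishes, and it tends uniformly to $\Phi_\alpha(v)$ as $t\to0$. For large $t$ we have $|\varphi_t(v)|<|v|$, so this map is homotopic to $-v$ through maps without zeros. ∎

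Call a law *exact* if no formation of out-degree at most two has an attack-free equilibrium with $x\ne0$. A law that is not exact has infinite gain on such a formation.

### A. Circuits of Robots

A *relay* is a follower with one link, of offset $q$. A *junction* is a follower with two links, of offsets $q+r$ and $q-r$. Each link of a junction leads through a chain of three relays to a robot called its *source*. We reserve seven labels for each junction and its chains. Its field $\Phi_\alpha$ is then fixed before we choose its heading or its sources.

A *circuit* consists of an input node, some junctions with prescribed headings, and at most one further relay. This relay watches the input or a junction, and it is the only robot attacked. The sources of the junctions are chosen among these nodes, so that every node has a path to the input. One node is designated as the output.

Every circuit can be laid out as a formation with the leader as input. Place the junctions within $|q|/10$ of the origin. Their headings determine the positions of their neighbors, which lie within $1.6|q|$ of the origin. With a suitable heading, a relay can stand anywhere at distance $|q|$ from the robot it watches, so all sources lie within $1.1|q|$ of the origin. Each chain must therefore bridge less than $3|q|$, which three steps of length $|q|$ can do in a continuum of ways. These freedoms allow all positions to be distinct. Unused robots become relays watching the leader.

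Suppose that the law is exact and satisfies Assumption 1. On an acyclic formation, Lemma 1 lets us choose rest points one robot at a time, and every such choice is an attack-free equilibrium. Exactness then gives two facts.

- A relay can rest with zero link error, so a chain copies the displacement of its source.
- A junction whose sources both have displacement $a$ can rest only at $a$.

A circuit *generates $s$ with bias $\beta$* if it has an equilibrium at which the displacements of input and output are at distance $s$. Here the input is held fixed, and the attacked relay has a constant sensor bias of modulus at most $\beta$ that cancels its link error.

Translating all displacements changes no measurement. Neither does rotating them together with the headings. Hence *any* two points at distance $s$ can serve as the input and output displacements. This is where the absence of a compass enters.

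**Lemma 2.** *Let the law be exact and satisfy Assumption 1. For all $s\ge0$ and integers $k\ge0$, any $4k$ junctions suffice to build a circuit that generates $s$ with bias $(3/4)^{k/2}s$. The largest link error at its equilibrium lies in $[s/2,s]$.*

*Proof.* If $k=0$ or $s=0$, the attacked relay alone suffices. Otherwise we use four junctions to reduce $s$ to a length $\ell\le\frac{\sqrt3}2s$, and apply induction to the remaining junctions.

*Step 1: blocks.* A *block* is a pair of junctions. Given displacements $a$ and $b$, let the first rest at $c$ with sources at $(a,b)$. Let the second rest at $d$ with sources at $(b,c)$. If we turn the second junction by $\pi$ and exchange its sources, it receives the same measurements at $d'=b+c-d$. So it can also be made to rest at $d'$.

The seven *lengths* of the block are $|a-b|$ and the distances from $a$ or $b$ to $c$, $d$ or $d'$. Since $|d-c|=|d'-b|$ and $|d'-c|=|d-b|$, they include all link errors of the block. Expanding about the midpoint $(b+c)/2$ gives

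$$
|a-d|^2+|a-d'|^2+|b-c|^2=|a-b|^2+|a-c|^2+|b-d|^2+|b-d'|^2 .
$$

Three squared lengths have the same sum as four. The shortest length is therefore at most $\sqrt3/2$ times the longest.

*Step 2: matching the target.* Take two blocks, $h=1,2$, with all headings equal to $1$, a common $a=0$, and a common real $b$. Let $\Lambda$ be the longest of all their lengths, a continuous function of $(b,c_1,d_1,c_2,d_2)$. We claim that all four junctions can rest with $\Lambda=s$.

Let $\Phi^{h,1}$ and $\Phi^{h,2}$ be the fields of block $h$, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,s]$. For $\theta\in[0,1]$ consider

$$
\Phi^{h,1}_{(0,\theta b)}(c_h,\xi_h)=0,\qquad
\Phi^{h,2}_{(\theta b,\theta c_h)}(d_h,\xi_h')=0,\qquad
b-\theta\,\Pi(b+s-\Lambda)=0 .
$$

Every solution has $b\in[0,s]$. Lemma 1 then bounds $(c_h,\xi_h)$, and next $(d_h,\xi_h')$, uniformly in $\theta$. At $\theta=0$ the equations decouple, and their degree on a product of large balls is $\pm1$. So a solution exists at $\theta=1$.

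If it had $\Lambda<s$, the last equation would force $b=s$, contradicting $\Lambda\ge b$. If it had $\Lambda>s$, that equation would force $b=0$, and exactness would give $\Lambda=0$. Thus $\Lambda=s$.

Number the blocks so that block 1 has a length equal to $s$. By Step 1, block 2 has a length $\ell\le\frac{\sqrt3}2s$. By induction, the other junctions yield a circuit $\mathcal C$ that generates $\ell$ with bias $(3/4)^{k/2}s$.

*Step 3: from $\ell$ to $|a-b|$.* If $\ell=|a-b|$, put $\mathcal C'=\mathcal C$. Otherwise suppose that $\ell=|v-b|$ with $v\in\{c_2,d_2,d_2'\}$. Place a new input at $a$. Use it and the output of $\mathcal C$ as the nodes $a$ and $b$ of block 2, and use the junction at $v$ as the input of $\mathcal C$.

This closed loop is at equilibrium, because $\mathcal C$ can rest with input $v$ and output $b$. Every node reaches the new input through the junction at $c_2$. So we have a circuit $\mathcal C'$ that generates $|a-b|$. If $\ell=|v-a|$, we place the new input at $b$ and the output of $\mathcal C$ at $a$ instead.

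*Step 4: from $|a-b|$ to $s$.* If $s=|a-b|$, take $\mathcal C'$. In this case block 2 was used, and one link of its junction at $c_2$ has error at least $s/2$.

Otherwise $s=|v-v'|$ with $v\in\{c_1,d_1,d_1'\}$ and $v'\in\{a,b\}$. Let $\mathcal C'$ rest with input $v'$ and output at the other point of $\{a,b\}$. Attach block 1 to these two nodes, and make the junction at $v$ the output. At most two junction links separate $v$ from $v'$, so one has error at least $s/2$. In both cases all link errors are at most $s$. ∎

### B. The Exponential Bound

**Theorem 1.** *Let a law for $n$ followers satisfy Assumption 1. Then its gain is at least $\frac14e^{n/200}$ on some formation of out-degree at most two.*

*More precisely, if the law is exact, then for every $s>0$ there is such a formation in which a constant sensor bias of modulus at most $2se^{-n/200}$, on a single link, produces an equilibrium with $s/2\le\|x\|_{\mathcal E}\le s$.*

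*Proof.* An inexact law has infinite gain. For an exact law, apply Lemma 2 with $k=\lfloor(n-1)/28\rfloor\ge n/28-1$. The circuit uses at most $28k+1\le n$ followers. Since $\ln(4/3)/56>1/200$, we have $(3/4)^{k/2}\le2e^{-n/200}$. ∎

For $s\le r$ all links are in view at this equilibrium. The equilibrium need not be stable. For the following laws, however, an attacker can steer the team to the bad configuration from any initial state.

Call a law *settling* if a follower with frozen neighbors $\alpha$ converges, from every initial state, to a position $g(\alpha)$, with $g$ continuous. Such a law may be time-varying and have any kind of memory.

**Corollary 1.** *Every settling law has gain at least $\frac14e^{n/200}$ on some formation of out-degree at most two. This remains true if the initial state is prescribed.*

*Proof.* The controller sees only $\alpha_j-z$, so $g((\alpha_j-z)_j)=g(\alpha)-z$. The memoryless law $u_i=g((y_{ij})_j)$ therefore satisfies Assumption 1. By Theorem 1, or by inexactness, it has an equilibrium $x^\infty\ne0$ under a constant bias $\delta^\infty$ with $\|x^\infty\|_{\mathcal E}\ge\frac14e^{n/200}\max|\delta_{ij}^\infty|$.

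Run the original law on that formation with $\delta^p_{ij}(t)=\delta_{ij}^\infty+\bar R_i(x_j^\infty-x_j(t))$. Every follower now has frozen neighbors. Hence $x\to x^\infty$, and so $\delta^p\to\delta^\infty$. ∎

The transient part of this attack need not be small.

**Remark 1.** A deliberate steady offset, as in biased min-consensus, does not help identical robots either. Suppose that the law satisfies Assumption 1 and ignores labels, but need not be exact. Let $y_*$ be the measurement of a resting relay. In the coordinates $x_i-(y_*/q)p_i^*$, relays again copy displacements, and link errors change by at most $1.5|y_*|$.

The only other use of exactness was to exclude $b=0$, $\Lambda>s$ in Step 2. In that case one block generates $\Lambda$ with no attack, and two copies in series generate $s$. So some link error is at least $s/2-1.5|y_*|$. A lone relay has link error $|y_*|$. On one of these two formations, a bias of at most $2se^{-n/200}$ therefore sustains a link error of at least $s/5$.

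## IV. Periodic Adaptive FOV Control

We now avoid the obstruction by keeping the robots in motion while an error persists.

### A. Control Design

Each follower travels a small closed curve about a virtual center. The curve is a circle with brief excursions, and anyone watching the robot can estimate its shape. The excursions outline a polygon that grows to enclose the polygons of the neighbors. This polygon comes to nearly contain the robot's true target, so its size bounds the robot's error. The radius of the circle accumulates these sizes along the cheapest path to the leader, whose radius is zero. The interaction gains favor the neighbors of smallest radius.

Let $N\ge1$ be an integer bound on the depth. Let $J\ge2$ be an absolute integer constant, fixed in the proof of Theorem 2, and set

$$
P=5J^3N,\qquad \lambda=\frac1{JN},\qquad L=P^6,\qquad \phi_l=\frac{2\pi l}P .
$$

Follower $i$ has an oscillator $\psi_i=\omega_it+\psi_i^0$, with $\omega_i\in[P^2,P^2+P^{-2}]$ and arbitrary phase $\psi^0_i$. The design uses three fixed objects.

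*Pulses.* For $l=1,\dots,P$, let $\chi_l$ be the $2\pi$-periodic function equal to $\cos^2(\frac\pi2P^2(\phi-\phi_l))$ within distance $P^{-2}$ of $\phi_l$, and zero elsewhere. The supports are disjoint, $|\chi_l'|\le2P^2$, and $\sum_l\chi_l$ has mean at most $1/P$.

*Kernel.* The Fejér kernel $K(\phi)=\sin^2(L\phi/2)/(L\sin^2(\phi/2))$ is a nonnegative trigonometric polynomial of degree $L-1$ and mean $1$. Let $|\phi|_\circ$ be the distance from $\phi$ to $2\pi\mathbb Z$. Since $|\phi|_\circ\le\pi|\sin(\phi/2)|$, the Cauchy–Schwarz inequality shows that $K(\phi)|\phi|_\circ$ has mean at most $\pi P^{-3}$.

*Circumscribed polygon.* For a nonempty compact set $\mathcal H$, let $V^l(\mathcal H)$ be the intersection of its support lines with outer normals $\mathsf e(\phi_l)$ and $\mathsf e(\phi_{l+1})$. For every unit vector $e$ between these normals and every point $a$,

$$
\langle V^l(\mathcal H),e\rangle\ge\max_{h\in\mathcal H}\langle h,e\rangle,\qquad
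|V^l(\mathcal H)-a|\le\Big(1+\tan\frac\pi P\Big)\max_{h\in\mathcal H}|h-a| . \tag{2}
$$

The first inequality holds because $e$ is a nonnegative combination of the normals. For the second, the vertex and two contact points form a possibly degenerate triangle with apex angle $\pi-2\pi/P$. Its height is at most half its base times $\tan(\pi/P)$.

Follower $i$ stores $\rho_i\in\mathbb R$ and $b_i^1,\dots,b_i^P\in\mathbb C$. For each neighbor it also stores a complex trigonometric polynomial $Y_{ij}$ of degree less than $L$. Its own curve is

$$
o_i(\phi)=\rho_i\,\mathsf e(\phi)+\sum_lb_i^l\chi_l(\phi).
$$

Let $\hat c_{ij}$ and $\hat a_{ij}$ be the Fourier coefficients of $Y_{ij}$ of orders $0$ and $1$. With $j$ ranging over $\mathcal N_i^+$, put

$$
m_i=\min_j|\hat a_{ij}|,\qquad \tau_i=\frac1N\max_j|\hat c_{ij}|,\qquad A_i=\max_l|b_i^l|,
$$

$$
\mathcal H_i=\{Y_{ij}(\phi)-\hat a_{ij}\mathsf e(\phi):\ j\in\mathcal N_i^+,\ \phi\in\mathbb R\}.
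$$

The adaptive gains and the resulting interaction are

$$
k_{ij}=\frac{(m_i+\tau_i-|\hat a_{ij}|)_+}{\sum_h(m_i+\tau_i-|\hat a_{ih}|)_+},\qquad v_i=\sum_jk_{ij}\hat c_{ij}. \tag{3}
$$

If $\tau_i=0$, take the gains uniform on the minimizers of $|\hat a_{ij}|$. Then $v_i=0$. The complete law is

$$
\begin{aligned}
\dot Y_{ij}(\phi)&=P\big[K(\phi-\psi_i)\,(y_{ij}+o_i(\psi_i))-Y_{ij}(\phi)\big],\\
\dot b_i^l&=V^l(\mathcal H_i)-(1+\lambda)b_i^l-v_i,\\
\dot\rho_i&=m_i+\tau_i+A_i/N-\rho_i,\\
u_i&=v_i+\dot\rho_i\,\mathsf e(\psi_i)+\sum_l\dot b_i^l\chi_l(\psi_i)+\omega_io_i'(\psi_i).
\end{aligned}\tag{4}
$$

The last line says that $u_i=v_i+\frac d{dt}o_i(\psi_i)$.

The denominator in (3) is at least $\tau_i$, and $|\hat c_{ij}|\le N\tau_i$. Thus $v_i$ has bounded derivatives where $\tau_i>0$, and $|v_i|\le N\tau_i$ everywhere. It follows that (4) is globally Lipschitz in the states and measurements. Solutions are therefore unique and exist for all time.

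### B. Stability Analysis

Below, $C$ and $O(\cdot)$ denote absolute constants. They do not depend on $J$, $N$, $n$ or the formation. Let $\Sigma(t)$ be the largest of all $|x_i|$, $|\rho_i|$, $|b_i^l|$ and $\|Y_{ij}\|_\infty$.

Define the centers, the polygon vertices, and the curves being estimated by

$$
c_i=x_i-R_io_i(\psi_i),\qquad z_i^l=c_i+R_ib_i^l,
$$

$$
X_{ij}(\phi)=\bar R_i\big[c_j-c_i+R_jo_j(\phi+\psi_j-\psi_i)\big].
$$

For the leader, $c_0$, $z_0^l$, $\rho_0$ and $o_0$ are zero. By (1) and (4),

$$
\dot c_i=R_iv_i+w_i,\qquad y_{ij}+o_i(\psi_i)=X_{ij}(\psi_i)+\delta_{ij}^p .
$$

Taking maxima over all indices, let

$$
Z=\max\{|c_i|,|z_i^l|\},\quad M=\max\{Z,|\rho_i|\},\quad E=\max\|Y_{ij}-X_{ij}\|_\infty,\quad Q=M+E .
$$

Because the pulses are disjoint, $\Sigma/C\le Q\le C\Sigma$.

We work on $[0,T]$ with $T=1+4J^2N$. Let $Q_*$ and $\epsilon_*$ be the suprema of $Q$ and $\epsilon$ on this interval, and put

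$$
\eta=\epsilon_*+Q_*/P,\qquad \zeta=T\epsilon_*+Q_*/J .
$$

Note that $T\eta\le\zeta$. From (2), (4) and $|\omega_i-\omega_j|\le P^{-2}$ we obtain

$$
|\partial_\phi X_{ij}|\le CP^2Q,\qquad |\dot c_i|+|\dot z_i^l|+|\dot\rho_i|+|\partial_tX_{ij}|\le C(Q+\epsilon_*). \tag{5}
$$

We first show that each robot recovers the curves of its neighbors.

**Lemma 3.** *On $[0,T]$ we have $E(t)\le e^{-Pt}E(0)+C\eta$.*

*Proof.* Let $f\ge0$ be $2\pi$-periodic with mean $f_0$. The integral of $f-f_0$ over any interval has modulus at most $2\pi f_0$. For $0<a\le P$, integration by parts gives

$$
\Big|\int_0^tae^{-a(t-t')}\big(f(\psi_i(t'))-f_0\big)\,dt'\Big|\le\frac{2\pi af_0}{\omega_i}\le\frac{2\pi f_0}P. \tag{6}
$$

Fix a link, a time $t$ and an angle $\phi$. Consider the positive measure $d\mu=Pe^{-P(t-t')}K(\phi-\psi_i(t'))\,dt'$ on $[0,t]$. By (6),

$$
\int d\mu=1-e^{-Pt}+O(P^{-1}),\qquad \int|\phi-\psi_i(t')|_\circ\,d\mu\le CP^{-3},\qquad\int(t-t')\,d\mu\le CP^{-1}.
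$$

The last bound uses $ve^{-v}\le e^{-v/2}$ and $a=P/2$. Solving the filter equation and dropping the link indices,

$$
\begin{aligned}
Y(t,\phi)-X(t,\phi)={}&e^{-Pt}\big(Y(0,\phi)-X(t,\phi)\big)+O(P^{-1})X(t,\phi)\\
&+\int\big[X(t',\psi_i(t'))-X(t,\phi)+\delta^p(t')\big]\,d\mu .
\end{aligned}
$$

By (5), the first term has modulus at most $e^{-Pt}(E(0)+C(Q_*+\epsilon_*)t)\le e^{-Pt}E(0)+C\eta$. The other two terms are $O(\eta)$, by (5) and the three bounds on $\mu$. ∎

For each follower $i$, fix a neighbor $i^-$ on a shortest path to the leader.

**Lemma 4.** *Let the functions $f_i$ be absolutely continuous, with $f_0=0$. Suppose that every follower satisfies $\dot f_i\le f_{i^-}-f_i+a$ and $f_i(t_0)\le B$, where $a,B\ge0$. Then $f_i(t)\le Na+B$ for $t\ge t_0$, and $f_i(t)\le Na+B/J$ for $t\ge t_0+J^2N$.*

*Proof.* Let $D_i\le N$ be the distance from $i$ to the leader. Both $D_ia+B$ and $D_ia+2^{D_i}Be^{-(t-t_0)/2}$ satisfy the differential inequalities with equality. By induction on $D_i$, both dominate $f_i$. Finally, $(2e^{-J^2/2})^N\le1/J$. ∎

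We can now state the main result on the periodic law.

**Theorem 2.** *There are absolute constants $J$ and $C_0$ with the following property. On every formation of depth at most $N$, for all initial states, oscillator phases and attacks, the closed loop (1), (4) satisfies*

$$
\Sigma(t)\le C_0\,e^{-t/(C_0N)}\,\Sigma(0)+C_0N\sup_{[0,t]}\epsilon .
$$

*In particular, its gain is at most $2C_0N$. When $\epsilon\equiv0$, the errors and the oscillations vanish exponentially.*

*Proof.* We show that $Q$ halves over $[0,T]$, up to a term of order $T\epsilon_*$. We use repeatedly that a maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any function attaining it.

*Step 1: reduced dynamics.* On $[1,T]$, Lemma 3 gives $E=O(\eta)$. The pulses have total mean at most $1/P$, so

$$
R_i\hat c_{ij}=c_j-c_i+O(\eta),\qquad|\hat a_{ij}|=|\rho_j|+O(\eta).
$$

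For the same reason, $c_i+R_i\mathcal H_i$ is within Hausdorff distance $O(\eta)$ of the union of the segments $[c_j,z_j^l]$ over all $j\in\mathcal N_i^+$ and all $l$. Write $W_i^l=c_i+R_iV^l(\mathcal H_i)$. On $[1,T]$ we then have

$$
\dot c_i=\sum_jk_{ij}(c_j-c_i)+O(\eta), \tag{7}
$$

$$
\dot z_i^l=W_i^l-z_i^l+\lambda(c_i-z_i^l)+O(\eta),\qquad |W_i^l|\le Z+C\eta, \tag{8}
$$

$$
\tfrac d{dt}|\rho_i|\le|\rho_{i^-}|-|\rho_i|+4Z/N+C\eta, \tag{9}
$$

$$
\dot\rho_i\ge\sum_jk_{ij}(\rho_j-\rho_i)+A_i/N-C\eta. \tag{10}
$$

The bound on $W_i^l$ comes from the second inequality in (2). Inequality (10) holds because $k_{ij}>0$ implies $|\hat a_{ij}|\le m_i+\tau_i$.

*Step 2: boundedness.* On $[0,1]$, the bounds (5), Lemma 3 and Gronwall's inequality give $M\le C(Q(0)+\eta)$. On $[1,T]$, equations (7) and (8) give $\dot Z\le C\eta$. Lemma 4 applied to (9) gives $|\rho_i|\le M(1)+4\sup Z+CN\eta$. Together with Lemma 3, these show that

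$$
Q_*\le C_1\big(Q(0)+\zeta\big) \tag{11}
$$

for an absolute constant $C_1$. Now put $t_h=1+hJ^2N$, so that $t_4=T$.

*Step 3: the polygons detect the error.* Fix a unit vector $e$. For each follower, choose $l(i)$ so that $\bar R_ie$ lies between $\mathsf e(\phi_{l(i)})$ and $\mathsf e(\phi_{l(i)+1})$. Put $f_i=-\langle z_i^{l(i)},e\rangle$ and $f_0=0$. The first inequality in (2) gives $\langle W_i^{l(i)},e\rangle\ge-f_{i^-}-C\eta$. By (8),

$$
\dot f_i\le f_{i^-}-f_i+2\lambda Q_*+C\eta .
$$

Lemma 4 yields $f_i\le\sigma$ on $[t_1,T]$, where $\sigma=3Q_*/J+CN\eta\le C\zeta$. Hence $A_i\ge\langle z_i^{l(i)}-c_i,e\rangle\ge-\langle c_i,e\rangle-\sigma$. As $e$ is arbitrary,

$$
A_i\ge|c_i|-\sigma\quad\text{on }[t_1,T]. \tag{12}
$$

*Step 4: the centers contract.* Fix a unit vector $e$ again. For all robots, including the leader, define on $[t_1,T]$

$$
G_i=\frac{t-t_1}N\big(\langle c_i,e\rangle-\sigma\big)-\rho_i .
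$$

The function $G_0$ is nonincreasing. For a follower, (7) and (10) give

$$
\dot G_i\le\sum_jk_{ij}(G_j-G_i)+\frac{\langle c_i,e\rangle-\sigma-A_i}N+C\eta\Big(1+\frac{t-t_1}N\Big).
$$

The middle term is nonpositive by (12), and the first is nonpositive where $G_i$ is maximal. Therefore

$$
\max_iG_i(t)\le Q_*+C\eta(t-t_1)\Big(1+\frac{t-t_1}N\Big).
$$

Since $\rho_i\le Q_*$ and $e$ is arbitrary, on $[t_2,T]$ we obtain

$$
|c_i|\le\sigma':=\sigma+2Q_*/J^2+C(N+T)\eta\le C\zeta .
$$

*Step 5: the curves contract.* Let $Z'=\max|z_i^l|$. On $[t_2,T]$, whenever $Z'\ge\sigma'$, equation (8) gives $\dot Z'\le-\lambda(Z'-\sigma')+C\eta$. Since $\lambda J^2N=J$, on $[t_3,T]$ we have

$$
Z\le\sigma'+e^{-J}Q_*+CT\eta\le C\zeta .
$$

Lemma 4, applied to (9) from time $t_3$, gives $|\rho_i(T)|\le C\zeta$. With Lemma 3, this shows that

$$
Q(T)\le C_2\zeta \tag{13}
$$

for an absolute constant $C_2$.

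*Step 6: iteration.* Fix $J\ge\max\{2,2C_1,4C_1C_2\}$. Then (11) gives $Q_*\le2C_1(Q(0)+T\epsilon_*)$, and (13) gives

$$
Q(T)\le\tfrac12Q(0)+(C_2+1)T\epsilon_* .
$$

A shift of the initial time changes only the phases, so both inequalities hold on every interval of length $T$. Iterating them proves the stated estimate, since $T\le5J^2N$ and, by causality, the attack after time $t$ may be set to zero. Applying the estimate from arbitrarily late initial times gives the bound on the gain. ∎

**Remark 2.** The leader takes no part in the law, and no follower needs to know which robot it is. The cost is polynomial but large: $O(N^6)$ states per link and speeds $|u_i|=O(N^4)\Sigma(t)$. We have not optimized these exponents.

## V. Resilient Topology Control

We return to the FOV constraint and determine the order of the largest tolerable attack.

**Theorem 3.**

*(a) Under the law (4), every formation of depth at most $N$ keeps all its links in view for all time, provided that*

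$$
\Sigma(0)\le\frac r{4C_0},\qquad\sup_t\epsilon(t)\le\frac r{4C_0N}.
$$

*(b) For every $N\ge2$ there is a formation of depth $N$, with $N+1$ followers, on which every law has gain at least $N/2$. On this formation, for every law, every initial state and every $\epsilon_0>2\operatorname{diam}(\mathcal T)/N$, some attack bounded by $\epsilon_0$ breaks a link. This holds even if the robots know the graph and share a compass.*

*Proof.* (a) Theorem 2 gives $|x_i|\le r/2$, and hence $\|x\|_{\mathcal E}\le r$, for all time. The solution of (1) thus uses only measurements inside the FOV, so it is also the motion of the team with limited sensing.

(b) Let follower $i$ watch $i-1$ for $1\le i\le N$. Let follower $N+1$ watch robots $0$ and $N$, with offsets $q\pm r$. This is a formation, because $N$ steps of length $|q|$ can join two points at distance $2r$.

Let $x_1,\dots,x_N$ be the attack-free motion of the chain, and put $\kappa(t)=\epsilon_0\min\{1,t/N\}$. For $i\le N$ consider the two attacks

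$$
w_i=\pm i\,\dot\kappa,\qquad\delta^p_{i,i-1}=\pm\bar R_i\kappa .
$$

Both are bounded by $\epsilon_0$. The motions $x_i^\pm=x_i\pm i\kappa$ give the chain its attack-free measurements, so they solve the closed loop.

For $t\ge N$ we have $|x_N^+-x_N^-|=2N\epsilon_0$. At each such time, one of the two motions has $|x_N^\pm|\ge N\epsilon_0$, and a link of follower $N+1$ has error at least $N\epsilon_0/2$. This proves the bound on the gain. A link whose error exceeds $\operatorname{diam}(\mathcal T)$ is out of view. ∎

**Remark 3.** Our results concern fixed graphs, fixed headings and bounded attacks. The controller of [1] steers headings and exchanges messages, so Theorem 1 does not apply to it as it stands. The theorem shows what happens to time-invariant gain tuning and fault observers, under Assumption 1, when a formation must be held by sensing alone.

## VI. Conclusion

For planar robots with fixed headings and neither compass nor communication, the best attack gain over all formations of depth at most $N$ is of order $N$. A periodic gain tuning law that knows $N$ attains it. Continuous, finite-dimensional, ultimately bounded time-invariant laws have a worst-case gain that is exponential in the number of robots, and so do settling laws. It remains open whether the linear gain can be attained without a known depth bound, or with speeds that are a fixed multiple of the error.
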